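# The Optimal Number of Quasi-Monte Carlo Features for Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-Monte Carlo (QMC) features approximate a kernel more accurately than Monte Carlo (MC) features. We ask how many features kernel ridge regression actually needs. We construct one data-independent sequence that improves the best known feature counts, including the count for leverage score sampling, for a class of kernels with features of mixed smoothness. For the min kernel in any dimension $d\ge2$, we determine the best risk attainable with $n$ samples and $M$ features, up to logarithmic factors. Our sequence attains it with equal weights, and no choice of nodes and positive weights does better. The optimal count has a phase transition at source smoothness $r=3/4$. We also find the exact exponents of MC, Halton and Sobol' features. All three are polynomially suboptimal for $1/2<r<1$. For $1/2<r<3/4$, Halton and Sobol' need polynomially more features than MC.

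## 1. Introduction

Many kernels used in nonparametric regression are averages of products of features:

$$K(x,x')=\int_{[0,1]^p}\psi(x,\omega)\psi(x',\omega)\,\mathrm d\omega. \tag{1}$$

Replacing Lebesgue measure by $\mu=\sum_{i=1}^Mw_i\delta_{\omega_i}$, with $w_i>0$, gives a kernel $K_M$ of rank at most $M$. For $M\le n$, this cuts the cost of kernel ridge regression (KRR) on $n$ samples from $O(n^3)$ to $O(nM^2)$. MC features use independent nodes (Rahimi & Recht, 2007), and QMC features use a low-discrepancy sequence. Both take $w_i=1/M$.

Let $L$ be the integral operator of $K$ on $L^2(P_X)$, and suppose the regression function is $L^rg$ with $r\in[1/2,1]$. Huang, Sun & Huang (2024) proved, for a class of kernels, that about $n^{1/(2r+1)}$ Halton features give excess risk $n^{-2r/(2r+1)}$. The corresponding guarantee for MC asks for $n^{2r/(2r+1)}$ features. This comparison of upper bounds leaves three questions open. How many features are necessary? Does the Halton sequence attain that number? When does it need fewer features than MC?

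**Our contributions:** We answer these questions for the min kernel $\prod_{j=1}^d\min(x_j,x'_j)$, one of the two kernels in the experiments of Huang et al. Let $d\ge2$ and $\tau=\min\{1,2r-\frac12\}$. Up to logarithmic factors, the smallest worst-case risk of ridge regression with $M$ weighted features is

$$\Psi_r(n,M)=n^{-\frac{4r}{4r+1}}+M^{-2}+\big(n^{1-\tau}M^{\tau}\big)^{-\frac{2}{3-2\tau}}. \tag{2}$$

One equal-weight sequence attains (2) for all $r$ and all $M\le n$ (Theorem 4.1). The first term is the rate of exact KRR. Reaching it takes $M\approx n^\theta$ features, with $\theta$ as follows (Theorems 4.1 and 4.3).

| Nodes | Exponent $\theta$ | $r\downarrow\frac12$ | $r=\frac58$ | $r=\frac34$ | $r=1$ |
|---|---|---|---|---|---|
| MC | $\frac{4r-1}{4r+1}$ | $1/3$ | $3/7$ | $1/2$ | $3/5$ |
| Halton or Sobol', scrambled or not | $\frac{2}{4r+1}$ | $2/3$ | $4/7$ | $1/2$ | $2/5$ |
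| This paper (optimal) | $\max\{\frac{8r-3}{16r^2-1},\frac{2r}{4r+1}\}$ | $1/3$ | $8/21$ | $3/8$ | $2/5$ |

The upper bound holds, with the same sequence, for every kernel whose features have mixed smoothness $s\in(1/2,1]$ (Theorem 3.1).

### 1.1. Discrepancy and Haar Decomposition

For nodes $\omega_1,\omega_2,\ldots\in[0,1)^p$ and a scalar or matrix function $F$, put

$$\nu_M(F)=\sum_{i=1}^MF(\omega_i)-M\int F .$$

The star discrepancy is $\mathcal D_M^*=\sup_z|\nu_M(1_{[0,z)})|/M$. It is $O(\log^pM/M)$ for the Halton and Sobol' sequences (Niederreiter, 1992). This remains true after any nested permutation of their digits (Owen, 1995), which we call a *scrambling*.

Let $E_j$ average a function on $[0,1)$ over the dyadic intervals of length $2^{-j}$, and set $E_{-1}=0$. For $k\in\mathbb N_0^p$, write $|k|=\sum_jk_j$ and

$$\Delta_k=\bigotimes_{j=1}^p(E_{k_j}-E_{k_j-1}).$$

These orthogonal projections sum to the identity. Each has rank at most $2^{|k|}$, norm at most $2^p$ on $L^\infty$, and an integral kernel with $|\Delta_k(\omega,\omega')|\le2^{|k|}$.

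Unmarked norms are $L^2$ or operator norms. We write $L_M$ for the integral operator of $K_M$, and $L_\lambda=L+\lambda I$, $L_{M,\lambda}=L_M+\lambda I$. Constants $c,C>0$ depend only on the dimension and the parameters in the conditions. The notation $\tilde O$ also hides a fixed power of $\log M$ in Section 2, and of $\log n$ afterwards.

### 1.2. Related Literature

QMC features were studied by Avron et al. (2016). The regression bounds of Huang et al. (2024), and their extension to scrambled nets (Huang & Huang, 2025), make $\|L-L_M\|$ comparable to the ridge parameter $\lambda$. They therefore use $M\approx1/\lambda$ features. Cloninger et al. (2026) derive additive spectral bounds from exact quadrature.

For independent features, the benchmark is Theorem 3 of Rudi & Rosasco (2017), which covers the leverage score sampling of Bach (2017). Defilippis et al. (2024) find the exact count for independent features under a concentration assumption. Our main lower bound allows arbitrary nodes and weights.

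Our nodes come from Haar thinning (Dwivedi et al., 2019) with linear feedback. Ezeunala et al. (2026) introduced linear-feedback Haar thinning and proved that it has low discrepancy. Linear feedback also drives the walk of Alweiss et al. (2021). We claim neither the sampling idea nor the discrepancy bound as new. The property we need is an operator norm counterpart of the scalar variance bounds of Bansal & Jiang (2025).

It is known that good integration nodes can be poor approximation nodes. Rank-1 lattices suffer from aliasing (Byrenheid et al., 2017), whereas random nodes are nearly optimal (Krieg & Ullrich, 2021). Our treatment of Halton and Sobol' features uses aliasing of a similar kind.

### 1.3. Organization

Section 2 constructs the sequence and bounds its error for the integral operator. Section 3 derives the regression bound, and Section 4 states the matching lower bounds. Appendices A–C contain the proofs.

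## 2. Approximate Integral Operators with QMC

### 2.1. Expanding Sequences

The sequence is a concatenation of independent blocks of lengths $2^m$, $m=1,2,\dots$. For block $m$, set

$$J=(m+1)^p,\qquad \Lambda=9(p+4)mJ,\qquad \Gamma=\sum_{1\le|k|\le m}2^{-|k|}\Delta_k .$$

Given the first $t$ points of the block, draw the next one from the density

$$q_t(\omega)=1-\frac1\Lambda\sum_{i\le t}\Gamma(\omega,\omega_i).$$

This function integrates to one. If it ever leaves $[0,2]$, finish the block with uniform points. Each point meets at most $J$ of the Haar functions in $\Gamma$, so rejection sampling costs $O(\log^pM)$ expected operations per node.

**Theorem 2.1.** *With probability at least $0.7$, the following hold for all $M\ge2$.*

*(a) $\mathcal D_M^*\le C\log^{p+2}M/M$.*

*(b) For all $k,k'$, all $F\in\operatorname{ran}\Delta_k$ and all $F'\in\operatorname{ran}\Delta_{k'}$, with $a=2^{|k|}$ and $a'=2^{|k'|}$,*

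$$|\nu_M(FF')|\le C(\log M+|k|+|k'|)^{p+2}\Big(\sqrt{\max(a,a')\min(M,aa')}+\sqrt{aa'}\Big)\|F\|\|F'\|. \tag{3}$$

We call a sequence satisfying (a) and (b) *expanding*, and fix one from now on. It does not depend on the kernel or the data.

*Remark 2.2* (On the name). View each node as an edge joining the cells that contain it in two dyadic grids. Then (3) is an expander mixing inequality for this bipartite graph. Independent nodes satisfy it with $M$ in place of $\min(M,aa')$.

### 2.2. Relative Error of the Integral Operator

Write $\psi_\omega=\psi(\cdot,\omega)$ and $Tg(\omega)=\langle g,\psi_\omega\rangle_{L^2(P_X)}$, so that $L=T^*T$.

**QMC Condition.** The kernel has the form (1) with $|\psi|\le\kappa$, and $\omega\mapsto\psi_\omega\in L^2(P_X)$ is continuous. For some $s\in(1/2,1]$ and $B>0$, we have $\|\Delta_kT\|\le B2^{-s|k|}$ for all $k$.

In one variable, $\|\Delta_kF\|\le C2^{-sk}\|F\|_{H^s}$. By taking tensor products, the last requirement holds whenever $T$ maps boundedly into $H^s[0,1]^{\otimes p}$.

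**Example 1** (Min kernel). Here $p=d$ and $\psi(x,\omega)=\prod_j1_{\omega_j<x_j}$, so $Tg(\omega)=\int_{x>\omega}g\,\mathrm dP_X$. The condition holds with $s=1$ if $P_X$ has a bounded density.

**Example 2** (Bridges, splines and products). The same is true for the Brownian bridge feature $1_{t<u}-u$, the natural cubic spline feature $\min(u,t)-ut$, and coordinatewise products of these and min features. Each univariate factor maps $L^2$ boundedly into $H^1$.

For $r\in[1/2,1]$, define

$$\tau=\min\{s,\ \tfrac12+s(2r-1)\}. \tag{4}$$

**Theorem 2.3.** *Assume the QMC Condition, and use the first $M$ points of an expanding sequence with equal weights. For $1\le N\le M$ and $\lambda=N^{-2s}$,*

$$\big\|L_\lambda^{-1/2}(L_M-L)L_\lambda^{\,r-1}\big\|=\tilde O\big((N/M)^\tau\big),\qquad \sup_\omega\|L_\lambda^{-1/2}\psi_\omega\|^2=\tilde O(N).$$

The case $r=1/2$ gives $\frac12L_\lambda\preceq L_{M,\lambda}\preceq\frac32L_\lambda$ once $M$ exceeds $\lambda^{-1/(2s)}$ by a logarithmic factor.

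## 3. Application in Kernel Ridge Regression

### 3.1. Ridge Regression with Weighted Features

Given i.i.d. samples $(x_l,y_l)_{l\le n}$, KRR with kernel $K_M$ returns the function $\hat f=\sum_i\beta_i\psi_{\omega_i}$ that minimizes

$$\frac1n\sum_{l=1}^n\big(y_l-\hat f(x_l)\big)^2+\lambda\sum_{i=1}^M\frac{\beta_i^2}{w_i}. \tag{5}$$

With equal weights, this is the estimator of Huang et al. (2024).

**KRR Condition.** $Y=f(X)+\varepsilon$ with $\mathbb E[\varepsilon\mid X]=0$ and $\mathbb E[\varepsilon^2\mid X]\le\sigma^2$. Moreover, $f=L^rg$ with $r\in[1/2,1]$ and $\|g\|\le1$.

### 3.2. Theoretical Results for Expanding Features

**Theorem 3.1.** *Assume both conditions, and use the first $M\le n$ points of an expanding sequence with equal weights. There is a constant $A$ such that, for $1\le N\le\min\{M/(A\log^AM),\,n^{1/(2s+1)}\}$ and $\lambda=N^{-2s}$,*

$$\mathbb E\|\hat f-f\|^2=\tilde O\Big(N^{-4rs}+\frac Nn+N^{-2s}\Big(\frac NM\Big)^{2\tau}\Big).$$

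*In particular, the risk $\tilde O(n^{-4rs/(4rs+1)})$ is attained with $M=\tilde O(n^\theta)$ features, where*

$$\theta=\frac{1+s(2r-1)/\tau}{4rs+1}. \tag{6}$$

*Remark 3.2* (Comparison with earlier counts). Our condition corresponds to the capacity exponent $\gamma=1/(2s)$, and the rate is the usual $n^{-2r/(2r+\gamma)}$ of exact KRR (Caponnetto & De Vito, 2007). The leverage score count of Rudi & Rosasco (2017) is (6) with $\tau$ replaced by $1/2$. Our exponent is smaller for every $r>1/2$, although our nodes use no information about $P_X$. For $s=1$, it is also smaller than the exponent given by $M\approx1/\lambda$ for every $r<1$.

## 4. Optimality

In this section, $K$ is the min kernel with the features of Example 1, $d\ge2$, $P_X$ is uniform on $[0,1]^d$, and the noise is independent $N(0,1)$. Thus $s=1$ and $\tau=\min\{1,2r-\frac12\}$. Define the worst-case risk under the best tuning,

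$$\mathcal R_{n,r}(\mu)=\inf_{\lambda>0}\ \sup_{\|g\|\le1}\mathbb E\|\hat f-L^rg\|^2 .$$

**Theorem 4.1** (Optimal trade-off). *Let $r\in[1/2,1]$ and $2\le M\le n$, and let $\Psi_r$ be given by (2).*

*(i) Every positive measure $\mu$ with at most $M$ atoms satisfies $\mathcal R_{n,r}(\mu)\ge c\,\Psi_r(n,M)$.*

*(ii) The first $M$ points of an expanding sequence, with equal weights, satisfy $\mathcal R_{n,r}(\mu)=\tilde O(\Psi_r(n,M))$.*

*Remark 4.2* (On the phase transition). The third term of (2) differs from $M^{-2}$ only for $r<3/4$. It arises as follows. A fit with about $N$ degrees of freedom must resolve $N$ vertical columns. Some horizontal strip of height about $N/M$ has no node in most of them. For a target generated by that strip, the fit would have to compensate with nodes elsewhere in those columns. An energy estimate shows that ridge regression cannot do so, whatever the weights.

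Say that a rule for choosing nodes has *feature exponent* $\theta$ if both of the following hold:

- For some $A$, taking $M=\lceil n^\theta\log^An\rceil$ gives $\mathcal R_{n,r}=\tilde O(n^{-4r/(4r+1)})$.
- For every $\epsilon>0$ there is $\epsilon'>0$ such that $M\le n^{\theta-\epsilon}$ forces $\mathcal R_{n,r}\ge n^{-4r/(4r+1)+\epsilon'}$ for large $n$.

For MC, both are understood with probability tending to one. By Theorem 4.1, expanding sequences have the smallest possible exponent. It equals $\frac{8r-3}{16r^2-1}$ for $r\le3/4$ and $\frac{2r}{4r+1}$ for $r\ge3/4$.

**Theorem 4.3** (Classical rules). *Let $r\in(1/2,1]$. MC has feature exponent $\frac{4r-1}{4r+1}$. The Halton and Sobol' sequences, and all their scramblings, have feature exponent $\frac2{4r+1}$.*

*Remark 4.4* (Scope). The lower bounds concern the estimator (5). Its nodes and weights may depend on $n$, $r$ and $P_X$, but not on the sample. The worst target is chosen after the nodes, so a randomized rule may do better on a single fixed target. The dimension is fixed throughout, and we make no claim about Fourier features.

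## A. Proofs of the Results in Section 2

### A.1. Proof of Theorem 2.1

We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). Let $X_j$ be $d_1\times d_2$ martingale differences with $\|X_j\|\le U_0$. Suppose that $\|\sum_j\mathbb E_{j-1}X_jX_j^\top\|$ and $\|\sum_j\mathbb E_{j-1}X_j^\top X_j\|$ are almost surely at most $v_0$. Then

$$\Big\|\sum_jX_j\Big\|\le\sqrt{2v_0u}+\tfrac23U_0u$$

with probability at least $1-(d_1+d_2)e^{-u}$.

Work within block $m$. Let $\mathcal A_t$ be the event that $0\le q_j\le2$ for all $j\le t$, and put $W=I-\Gamma/\Lambda$.

**Lemma A.1.** *Let $F$ be a $d_1\times d_2$ matrix function with mean zero and a finite Haar expansion, and let $t\le2^m$. Put $U=\sup_{j\ge0}\|W^jF\|_\infty$. Let $v$ bound the norm of*

$$\sum_k\min(t,\Lambda2^{|k|})\int(\Delta_kF)(\Delta_kF)^\top$$

*and of the same expression for $F^\top$. Then*

$$\mathbb P\Big(\mathcal A_{t-1}\text{ holds and }\|\nu_t(F)\|>2\sqrt{vu}+\tfrac43Uu\Big)\le(d_1+d_2)e^{-u}.$$

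*Proof.* Define martingale differences $\xi_j(F)=1_{\mathcal A_{j-1}}\big(F(\omega_j)-\int Fq_{j-1}\big)$. Since $\int Fq_{j-1}=-\nu_{j-1}(\Gamma F)/\Lambda$, on $\mathcal A_{j-1}$ we have $\nu_j(F)=\nu_{j-1}(WF)+\xi_j(F)$. Iterating gives

$$\nu_t(F)=\sum_{j=1}^t\xi_j(W^{t-j}F)\qquad\text{on }\mathcal A_{t-1}.$$

The summands have norm at most $2U$.

On $\operatorname{ran}\Delta_k$, the operator $W$ is multiplication by $\varrho_k$, where $\varrho_k=1-2^{-|k|}/\Lambda$ for $1\le|k|\le m$ and $\varrho_k=1$ for $|k|>m$. In both cases $\sum_{j<t}\varrho_k^{2j}\le\min(t,\Lambda2^{|k|})$. Using $q_{j-1}\le2$ and orthogonality, the first predictable variance is at most

$$2\sum_{j<t}\int(W^jF)(W^jF)^\top=2\sum_k\sum_{j<t}\varrho_k^{2j}\int(\Delta_kF)(\Delta_kF)^\top\preceq2vI .$$

The second is bounded in the same way. Apply Freedman's inequality. ∎

**Scalar functions.** Take $F=\Gamma(\omega,\cdot)$, or the centered indicator of $[0,z)$ with $z\in2^{-m}\{1,\dots,2^m\}^p$. There are at most $2\cdot2^{pm}$ such functions. Each satisfies

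$$\Delta_kF=0\ \text{ unless }k\in\{0,\dots,m\}^p,\qquad\|\Delta_kF\|_\infty\le1,\qquad\|\Delta_kF\|^2\le2^{-|k|}.$$

For indicators this follows coordinatewise: for $j\ge1$, the function $(E_j-E_{j-1})1_{[0,z)}$ is bounded by $1/2$ and supported on one interval of length $2^{1-j}$.

Hence $U\le J$ and $v\le\Lambda J$. With $u=(p+4)m$, the threshold in Lemma A.1 is at most $(\frac23+\frac4{27})\Lambda<\Lambda$. A union bound over $F$ and $t$ has failure probability at most $4e^{-3m}$. Outside this event, $\mathcal A_{t-1}$ implies $\mathcal A_t$, so every $\mathcal A_t$ holds. Rounding an arbitrary $z$ to the grid then gives $t\mathcal D_t^*\le\Lambda+p$.

**Matrix functions.** Let $\mathbf h_k(\omega)$ be the column vector formed by an orthonormal basis of $\operatorname{ran}\Delta_k$, so $|\mathbf h_k(\omega)|^2\le a$. Take $F=\mathbf h_k\mathbf h_{k'}^\top-\int\mathbf h_k\mathbf h_{k'}^\top$. Then $\Delta_jF=0$ unless $2^{|j|}\le aa'$. Also

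$$\int FF^\top\preceq\int|\mathbf h_{k'}|^2\mathbf h_k\mathbf h_k^\top\preceq a'I,\qquad\int F^\top F\preceq aI .$$

Thus we may take $v=\Lambda\min(t,aa')\max(a,a')$. The operator $I-W^j$ is a combination of fewer than $J$ Haar projections with coefficients in $[0,1]$, so $U\le2^{p+1}J\sqrt{aa'}$.

Choose $u=C(m+|k|+|k'|)$. For large $C$, the failure probabilities sum over $k,k',t$ to at most $e^{-3m}$. This proves (3) for every initial segment of the block, with the factor $(m+|k|+|k'|)^{p+1}$.

All blocks succeed with probability at least $1-5\sum_{m\ge1}e^{-3m}>0.7$. The first $M$ points consist of initial segments of blocks with $m\le\log_2(M+1)$. Summing over these blocks proves (a) and (b). ∎

For independent nodes, run the matrix argument on one block with $\Gamma=0$, replacing $\min(t,\Lambda2^{|k|})$ by $t$. With probability tending to one, it gives (3) with $M$ in place of $\min(M,aa')$.

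### A.2. Proof of Theorem 2.3

Put $\rho=2r-1$, $\bar a=\min(a,N)$ and $z(a)=(\bar a/a)^s$. Note that

$$a^ez(a)\le\bar a^{\,e}\qquad(0\le e\le s). \tag{7}$$

Since $\|TL_\lambda^{-1/2}\|\le1$ and $\|L_\lambda^{-1/2}\|\le N^s$, we have $\|\Delta_kTL_\lambda^{-1/2}\|\le Cz(a)$. Hölder's inequality in the spectral decomposition gives $\|L_\lambda^{r-1}v\|\le\|v\|^\rho\|L_\lambda^{-1/2}v\|^{1-\rho}$. Applying it to vectors $v=T^*\Delta_kF$ yields

$$\|\Delta_kTL_\lambda^{r-1}\|\le Ca^{-s\rho}z(a)^{1-\rho}=C\bar a^{-s\rho}z(a). \tag{8}$$

Functions in the range of $T$ are continuous. Their Haar series converge absolutely and uniformly, because $\|\Delta_kF\|_\infty\le\sqrt a\|\Delta_kF\|$ and $s>1/2$. In particular,

$$\|L_\lambda^{-1/2}\psi_\omega\|=\sup_{\|g\|=1}|TL_\lambda^{-1/2}g(\omega)|\le C\sum_k\sqrt a\,z(a)=\tilde O(\sqrt N),$$

which is the second claim.

For unit vectors $g,g'$, put $F=TL_\lambda^{r-1}g$ and $F'=TL_\lambda^{-1/2}g'$. Then

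$$\langle g',L_\lambda^{-1/2}(L_M-L)L_\lambda^{r-1}g\rangle=\frac1M\sum_{k,k'}\nu_M(\Delta_kF\,\Delta_{k'}F').$$

Use (3), (7), (8) and $\min(M,aa')\le M^{2-2\tau}(aa')^{2\tau-1}$. Apart from the logarithmic factor in (3), each term is at most a constant times

$$M^{-\tau}\max(\bar a,\bar a')^{\tau}\min(\bar a,\bar a')^{\tau-1/2}\,\bar a^{-s\rho}+\frac NM\le2\Big(\frac NM\Big)^\tau .$$

Here we used $\tau\le s$ and $0\le\tau-\frac12\le s\rho$.

Apart from the same logarithmic factor, each term is also at most $CN^2(aa')^{1/2-s}$. Hence the terms with $|k|+|k'|>C'\log M$ sum to $O(1/M)$ for large $C'$. Only $O(\log^{2p}M)$ terms remain. ∎

For independent nodes, the same proof gives the bound with $\tau=1/2$ for every $r$.

## B. Proofs of the Results in Section 3

**Bias.** For large $A$, Theorem 2.3 with $r=1/2$ gives $L_\lambda\preceq2L_{M,\lambda}$. Hence $\|\lambda L_{M,\lambda}^{-1}L_\lambda^{1/2}\|\le\sqrt{2\lambda}$. The population residual is

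$$u=\lambda L_{M,\lambda}^{-1}f=\lambda L_\lambda^{-1}L^rg+\lambda L_{M,\lambda}^{-1}(L-L_M)L_\lambda^{-1}L^rg .$$

Therefore

$$\|u\|\le\lambda^r+\sqrt{2\lambda}\,\|L_\lambda^{-1/2}(L-L_M)L_\lambda^{r-1}\|=\tilde O\big(N^{-2rs}+N^{-s}(N/M)^\tau\big). \tag{9}$$

The effective dimension satisfies

$$\mathcal N_M:=\operatorname{tr}(L_ML_{M,\lambda}^{-1})=\frac1M\sum_i\langle\psi_{\omega_i},L_{M,\lambda}^{-1}\psi_{\omega_i}\rangle\le2\sup_\omega\|L_\lambda^{-1/2}\psi_\omega\|^2=\tilde O(N).$$

**Sampling error.** This step is standard. Let $\phi(x)=M^{-1/2}(\psi(x,\omega_i))_{i\le M}$. Let $\Sigma_\lambda$ and $\hat\Sigma_\lambda$ be the population and empirical means of $\phi\phi^\top+\lambda I$. The normal equations give

$$\hat f-f=-u+\phi^\top\hat\Sigma_\lambda^{-1}\xi,\qquad\xi=\frac1n\sum_l\phi(x_l)\big(u(x_l)+\varepsilon_l\big)-\mathbb E[\phi(X)u(X)] .$$

The vector $\xi$ is a centered average, so

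$$\mathbb E|\Sigma_\lambda^{-1/2}\xi|^2\le\frac{\kappa^2\|u\|^2}{n\lambda}+\frac{\sigma^2\mathcal N_M}n .$$

On the event $\hat\Sigma_\lambda\succeq\frac12\Sigma_\lambda$, we have $\|\phi^\top\hat\Sigma_\lambda^{-1}\xi\|\le2|\Sigma_\lambda^{-1/2}\xi|$.

Consider a sum of independent positive semidefinite $M\times M$ matrices of norm at most $U$, with total mean $I$. Its smallest eigenvalue is below $1/2$ with probability at most $Me^{-1/(8U)}$ (Tropp, 2012, Theorem 1.1). Since $n^{-2/3}\le\lambda\le1$, our event fails with probability at most $ne^{-cn^{1/3}}$.

The target $f$ is bounded, and $\|u\|_\infty\le C\lambda^{-1/2}$. So the risk given the design is always at most polynomial in $n$, and the failure event contributes $O(1/n)$. Altogether,

$$\mathbb E\|\hat f-f\|^2\le C\big(\|u\|^2+(\mathcal N_M+1)/n\big).$$

This proves the risk bound of Theorem 3.1. For (6), take $N=n^{1/(4rs+1)}$, and let $M$ be $N^{1+s(2r-1)/\tau}$ times a sufficiently large logarithmic factor. ∎

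## C. Proofs of the Results in Section 4

### C.1. Preliminaries

Fix $\mu$ and $\lambda>0$, and let $\mathcal R$ be the supremum of the risk over $\|g\|\le1$. We use $\omega^j$ for the $j$th coordinate of $\omega$, and $\partial=\partial_1\cdots\partial_d$.

Call $F$ *admissible* if $F=Tg$ for some $g\in L^2$. In that case $\|g\|=\|\partial F\|$. Products of Lipschitz functions of single coordinates that vanish at $1$ are admissible, as are sums of such products.

For admissible $h=Tg_1$, the target $f=T^*h$ equals $L^r(L^{1-r}g_1)$. Hölder's inequality gives

$$\|L^{1-r}g_1\|\le[h]:=\|h\|^{2-2r}\|\partial h\|^{2r-1}.$$

The next lemma needs no concentration of the empirical covariance, which is why it allows arbitrary weights.

**Lemma C.1.** *Let $h$ be admissible, and put $b=[h]\sqrt{\mathcal R}$. There is an admissible $G$ with $\|\partial G\|\le b/\lambda$ such that*

$$\Big|\langle h,F\rangle-\int GF\,\mathrm d\mu\Big|\le b\|\partial F\|\qquad\text{for every admissible }F. \tag{10}$$

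*Proof.* Let $\hat f_0=\sum_i\beta_i\psi_{\omega_i}$ be the fit to noiseless values of $f=T^*h$. The estimator is linear in the responses and the noise is centered, so $\mathbb E\|f-\hat f_0\|^2\le b^2$.

The expected training error is also at most $b^2$. To see this, compare the objective (5) at $\hat f_0$ with its value at the fit from an independent sample. After taking expectations, the two penalties cancel.

Put $u=f-\mathbb E\hat f_0$ and $v(x)=\mathbb E[(f-\hat f_0)(x_1)\mid x_1=x]$, where $x_1$ is the first sample point. Jensen's inequality gives $\|u\|,\|v\|\le b$. The normal equations are

$$\frac{\lambda\beta_i}{w_i}=\frac1n\sum_l\psi(x_l,\omega_i)(f-\hat f_0)(x_l).$$

Taking expectations gives $\mathbb E\beta_i=w_iG(\omega_i)$ with $G=Tv/\lambda$. For $F=Tg$, it follows that $\langle h,F\rangle=\langle f,g\rangle=\int GF\,\mathrm d\mu+\langle u,g\rangle$. ∎

### C.2. Large Variance or Large Bias

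Let $1\le N\le M$ be an integer. Divide $[0,1)$ into $R=30N$ equal half-open intervals $A_1,\dots,A_R$. Call $A_j$ *heavy* if

$$\mu\big(A_j\times[0,\tfrac12]^{d-1}\big)\ge\lambda R .$$

**Lemma C.2.** *There is $c_1>0$ such that, if $NM\le c_1n$ and more than $2N$ intervals are heavy, then $\mathcal R\ge cN/n$.*

*Proof.* Draw $n+1$ design points. Put $\Phi_{li}=\sqrt{w_i}\,\psi(x_l,\omega_i)$ and $H=\Phi(\Phi^\top\Phi+n\lambda I)^{-1}\Phi^\top$. By the leave-one-out formula, the prediction at $x_l$ from the other $n$ points is $\sum_{j\ne l}H_{lj}y_j/(1-H_{ll})$. For the target $f=0$, exchangeability gives

$$\mathcal R\ge\frac1{n+1}\mathbb E\|H-\operatorname{diag}H\|_F^2 . \tag{11}$$

Choose $N$ pairwise nonadjacent heavy intervals, with indices $j_1<\dots<j_N<R$. Let $f_t$ be the $\mu$-average of $\psi_\omega$ over $A_{j_t}\times[0,\frac12]^{d-1}$. For $\gamma\in\mathbb R^N$, the function $f_\gamma=\sum_t\gamma_tf_t$ has three properties:

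- Its penalty in (5) is at most $|\gamma|^2/R$.
- It satisfies $\|f_\gamma\|_\infty^2\le N|\gamma|^2$.
- It equals $\gamma_1+\dots+\gamma_t$ on the box $A_{j_t+1}\times(\frac12,1]^{d-1}$.

Since $N^2\le c_1n$, Chebyshev's inequality and a union bound show that, with probability at least $1/2$, each of these $N$ boxes contains at least $cn/R$ design points. Work on this event. The vector $\mathbf f$ of values of $f_\gamma$ satisfies

$$|\mathbf f|^2\ge\frac{cn}R\sum_t(\gamma_1+\dots+\gamma_t)^2\ge\frac{cn}{4R}|\gamma|^2 .$$

Let $P$ be the orthogonal projection onto the $N$-dimensional space of these vectors. The second property gives $P_{ll}\le CN^2/n$. The first gives

$$\mathbf f^\top(I-H)\mathbf f=\min_\beta\big(|\mathbf f-\Phi\beta|^2+n\lambda|\beta|^2\big)\le\min_{t\in\mathbb R}\big((1-t)^2+Ct^2\big)|\mathbf f|^2=\frac C{1+C}|\mathbf f|^2 .$$

Hence $\operatorname{tr}(PH)\ge cN$. Since $\operatorname{tr}H\le M$, for small $c_1$ we get

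$$\operatorname{tr}P(H-\operatorname{diag}H)\ge cN-CN^2M/n\ge cN/2 .$$

As $\|P\|_F=\sqrt N$, Cauchy–Schwarz and (11) finish the proof. ∎

**Lemma C.3.** *If at most $2N$ intervals are heavy, then $\mathcal R\ge cN^{-2}(N/M)^{4r-1}$.*

*Proof.* **Choice of a strip.** Let $\mu'$ be the restriction of $\mu$ to the boxes $A_j\times[0,\frac12]^{d-1}$ with $A_j$ not heavy. Its mass is at most $\lambda R^2$. Put

$$\ell=\frac N{8M},\qquad I=[y,y+\ell],\qquad\zeta(t)=\operatorname{dist}(t,I)^{2/3},$$

with $y$ uniform on $[0,1/8]$. The expected number of nodes with $\omega^2\in I$ is at most $N$. For every $t\in[0,1]$, we have $\mathbb E[1_{t\notin I}/\zeta(t)]\le48$. By Markov's inequality, we can fix $I\subset[0,1/4]$ such that at most $3N$ nodes have $\omega^2\in I$ and

$$\int_{\omega^2\notin I}\frac{\mathrm d\mu'}{\zeta(\omega^2)}\le C\lambda R^2 . \tag{12}$$

Let $h_I$ be the symmetric tent of height one on $I$, and set $h(\omega)=h_I(\omega^2)\prod_{j\ne2}(1-\omega^j)$. Then $\|h\|\le\ell^{1/2}$ and $\|\partial h\|=2\ell^{-1/2}$, so $[h]\le2\ell^{3/2-2r}$. Take $G$ and $b$ from Lemma C.1.

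**An energy estimate.** We show that $G$ is small away from the strip, by the device behind Caccioppoli's inequality for elliptic equations. Write $G=Tg$. Then $\zeta(\omega^2)G=T\tilde g$, where

$$\tilde g(x)=\zeta(x^2)g(x)-\zeta'(x^2)\int_{x^2}^1g(x^1,t,x^3,\dots,x^d)\,\mathrm dt .$$

Since $0\le\zeta\le1$ and $\|\zeta'\|^2\le8/3$, we have $\|\tilde g\|\le3\|g\|\le3b/\lambda$. Moreover $h\zeta=0$. Applying (10) to $\zeta G$ gives

$$\int\zeta G^2\,\mathrm d\mu\le3b^2/\lambda . \tag{13}$$

**A test function that avoids the nodes of the strip.** Let $Z$ be the union of the heavy intervals and of the intervals containing the first coordinate of a node with $\omega^2\in I$. It consists of at most $5N$ intervals. Hence $\varphi(t)=\min\{1,R\operatorname{dist}(t,Z)\}$ equals one on at least half of $[0,1]$. Set

$$F(\omega)=\varphi(\omega^1)(1-\omega^1)\prod_{j\ge2}(1-2\omega^j)_+ .$$

Then $0\le F\le1$, $\|\partial F\|\le CR$ and $\langle h,F\rangle\ge c\ell$. Every node at which $F\ne0$ is an atom of $\mu'$ with $\omega^2\notin I$. By (10), (12) and (13),

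$$c\ell\le\Big(\int\zeta G^2\,\mathrm d\mu\Big)^{1/2}\Big(\int_{\omega^2\notin I}\frac{\mathrm d\mu'}\zeta\Big)^{1/2}+CbR\le CbR .$$

Thus $\sqrt{\mathcal R}=b/[h]\ge c\,\ell^{2r-1/2}/N$. ∎

### C.3. Proof of Theorem 4.1

Put $N_*=n^{1/(4r+1)}$, and define $N_0$ by $N_0^{3-2\tau}M^{2\tau}=n$. The first and third terms of (2) are

$$\frac{N_*}n=N_*^{-4r}\qquad\text{and}\qquad\frac{N_0}n=N_0^{-2}\Big(\frac{N_0}M\Big)^{2\tau}.$$

**Lower bound, first term.** The univariate min kernel has eigenvalues $((j-\frac12)\pi)^{-2}$. So $L$ has orthonormal eigenfunctions $e_j$ with eigenvalues $\lambda_j\ge cj^{-2}$. Write $\langle\hat f,e_j\rangle=\sum_l\gamma_{jl}y_l$, where $\gamma_{jl}$ depends only on the design.

If $\mathbb E\sum_l\gamma_{jl}e_j(x_l)<1/2$ for some $j\le\lceil N_*\rceil$, the target $\lambda_j^re_j$ has risk at least $\lambda_j^{2r}/4\ge cN_*^{-4r}$. Otherwise, Cauchy–Schwarz gives $\mathbb E\sum_l\gamma_{jl}^2\ge1/(4n)$ for all these $j$. The target $0$ then has risk at least $N_*/(4n)$.

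**Lower bound, second term.** The target $f=L1=\prod_j\big(x^j-\frac12(x^j)^2\big)$ belongs to the class. On $[0,\frac12]\times[\frac12,1]^{d-1}$, it satisfies $\partial_1f\ge c$. Along each line in the first coordinate direction, $\hat f$ is constant on each of at most $M+1$ intervals. An interval of length $t$ contributes squared error at least $ct^3$. By convexity, $\|\hat f-f\|^2\ge cM^{-2}$.

**Lower bound, third term.** If $\tau=1$ or $N_0\ge M$, this term is at most $M^{-2}$. If $N_0\le1/c_1$, it is at most $C/n$. Both cases are already covered. Otherwise $2\tau=4r-1$, and we take $N=\lfloor c_1N_0\rfloor$, assuming $c_1\le1$. Then $1\le N\le M$ and $NM\le c_1n$. One of Lemmas C.2 and C.3 applies, and either gives $\mathcal R\ge cN_0/n$. Since $\lambda$ was arbitrary, (i) follows.

**Upper bound.** For bounded $M$, let $\lambda\to\infty$. Otherwise apply Theorem 3.1 with

$$N=\min\{M/(A\log^AM),\ \max(N_0,N_*)\}.$$

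This is allowed, since $N_*\le n^{1/3}$ and $\min(M,N_0)\le n^{1/3}$. We always have $N/n\le\Psi_r$. If $N$ equals the first entry, the other two terms of Theorem 3.1 are $\tilde O(M^{-2})$. If it equals the second, they are at most $N_*/n$ and $N_0/n$. ∎

### C.4. Proof of Theorem 4.3

**Upper bounds.** Take $\lambda=N_*^{-2}$. For MC, Appendices A and B apply with $\tau=1/2$ and give $M=\tilde O(N_*^{4r-1})$.

For the other sequences, $\|L-L_M\|\le\sup|K-K_M|=\mathcal D_M^*\le\lambda/2$ for some $M=\tilde O(N_*^2)$, as in Huang et al. (2024). Then $L_\lambda\preceq2L_{M,\lambda}$, the inequality in (9) gives $\|u\|\le2\lambda^r$, and the rest of Appendix B applies.

**Reduction of the lower bounds.** Suppose $M\le N_*^{4r-1-\epsilon}$ for MC, or $M\le N_*^{2-\epsilon}$ for the other sequences. We must show that $\mathcal R$ exceeds $N_*^{-4r}$ by a power of $n$, uniformly in $\lambda$.

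If $M\le N_*^{r+1/2}$, the bound $\mathcal R\ge cM^{-2}$ suffices, because $r>1/2$. So assume $M>N_*^{r+1/2}$. Take $N=\lceil N_*^{1+\epsilon_1}\rceil$, with $\epsilon_1>0$ sufficiently small in terms of $r$ and $\epsilon$. Then $M/N$ is at least a positive power of $n$, and $NM=o(n)$.

For large $n$, each box $A_j\times[0,\frac12]^{d-1}$ has mass at least $2^{-d}/R$. This follows from the discrepancy bound, or for MC from Chernoff's bound with probability tending to one. If $\lambda\le2^{-d}R^{-2}$, all intervals are heavy, and Lemma C.2 gives $\mathcal R\ge cN_*^{-4r+\epsilon_1}$. It remains to treat $\lambda\ge cN^{-2}$.

#### C.4.1. Halton and Sobol' Nodes

**Lemma C.4.** *Let $\sqrt M\le Q\le M$, with $M$ large. There are step functions $\alpha_1,\alpha_2:[0,1)\to[-1,1]$, constant on $q_1$ and $q_2$ equal cells respectively, such that:*

- *$q_1,q_2\asymp Q$, and $q_1$ is a power of two;*
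- *$\alpha_1$ takes opposite values on dyadic sibling cells, and $\int_0^{1/2}\alpha_1^2\ge1/4$;*
- *$|\alpha_1(\omega^1)-\alpha_2(\omega^2)|\le CM/Q^2$ at each of the first $M$ nodes.*

*Proof.* For Halton, take a power $q_1$ of two and a power $q_2$ of three in $[Q,3Q]$. For $j=1,2$, the cell containing the $j$th coordinate of node $i$ corresponds bijectively to $i\bmod q_j$. Choose integers with $m_1q_2-m_2q_1=1$, and give that cell the value $\exp(2\pi\sqrt{-1}\,m_ji/q_j)$. At node $i$, the two values differ by at most $2\pi M/(q_1q_2)$. Sibling cells correspond to $i$ and $i+q_1/2$. Since $m_1$ is odd, their values are opposite.

For Sobol', the first two coordinates form a digital $(0,2)$-sequence over $\mathbb F_2$. Let $2^{m-1}\le M<2^m$, and choose $m/2<k\le m$ with $2^k\asymp Q$. The first $m-k$ digits of $\omega^1$ and the first $k$ digits of $\omega^2$ form a basis of the linear forms in the $m$ digits of the index. So the $k$th digit of $\omega^1$ is a sum of some of them. Move all digits of $\omega^1$ to one side of this relation, and raise $-1$ to each side. The two resulting functions agree at every node, and the first changes sign with the $k$th digit.

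A scrambling permutes cells and preserves the sibling relation, so we can transport both functions along it. Finally, take real parts or imaginary parts, whichever gives $\int_0^{1/2}\alpha_1^2\ge1/4$. ∎

Set $\delta=\max\{(N/M)^4,\sqrt M/N\}$ and $Q=N\delta^{3/4}$. Then $\delta\to0$, $Q/M\le\delta$ and $M^2/Q^4\le\delta$. In particular, Lemma C.4 applies.

Obtain $\tilde\alpha_j$ from $\alpha_j$ by replacing each jump with a centered linear ramp of width $\delta/q_j$. Define

$$F(\omega)=\big(\tilde\alpha_1(\omega^1)-\tilde\alpha_2(\omega^2)\big)\prod_j\min(1,2-2\omega^j),$$

$$h(\omega)=\alpha_1(\omega^1)\,|\sin\pi q_1\omega^1|\,1_{\omega^1\le1/2}\prod_{j\ge2}(1-\omega^j).$$

In each of the first two coordinates, the nodes lie in distinct cells of a grid of width at least $c/M$. So the ramps contain at most $C(\delta M+Q)$ nodes, and

$$\int F^2\,\mathrm d\mu\le C(\delta+Q/M+M^2/Q^4)\le C\delta,\qquad\|\partial F\|\le CQ/\sqrt\delta .$$

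Cancellation between siblings gives $\|T^*h\|\le C/Q$. It also shows that $\tilde\alpha_2$ contributes nothing to $\langle h,F\rangle$. Since $\tilde\alpha_1=\alpha_1$ outside a set of measure $\delta$, we get $\langle h,F\rangle\ge c$. Moreover $[h]\le CQ^{2r-1}\le CN^{2r-1}$.

Take $G$ and $b$ from Lemma C.1. Applying (10) to $G$ itself gives

$$\int G^2\,\mathrm d\mu\le(\|T^*h\|+b)\|\partial G\|\le(C/Q+b)\,b/\lambda .$$

Applying (10) to $F$ then gives

$$c\le\frac{CbQ}{\sqrt\delta}+C\sqrt{\frac{\delta\,(1/Q+b)\,b}\lambda}.$$

Hence $b\ge c\min\{\sqrt\delta/Q,\ \lambda Q/\delta\}\ge cN^{-1}\delta^{-1/4}$, and $\mathcal R\ge cN^{-4r}\delta^{-1/2}$. Since $\delta\le C\max\{N_*^{-4(r-1/2-\epsilon_1)},N_*^{-\epsilon/2}\}$, this suffices when $\epsilon_1$ is small.

#### C.4.2. Independent Nodes

Write $\bar\nu=\nu_M/M$ and $\|F\|_N^2=\|F\|^2+N^{-2}\|\partial F\|^2$. By Appendix A.2 with $r=1/2$, with probability tending to one, all admissible $F,F'$ satisfy

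$$|\bar\nu(FF')|\le\eta\|F\|_N\|F'\|_N,\qquad\eta=\tilde O(\sqrt{N/M}).$$

Take $h=\prod_j(1-\omega^j)$, so that $[h]\le1$. With $G$ and $b$ from Lemma C.1, put $D=G-h$ and $e=bN+1/N$. Then $\|\partial D\|\le CeN$, and (10) gives

$$|\langle D,F\rangle+\bar\nu(DF)+\bar\nu(hF)|\le e\|F\|_N . \tag{14}$$

Choosing $F=D$ yields $\|D\|_N^2\le Ce^2+(e+C\eta)\|D\|_N+\eta\|D\|_N^2$. Since $\eta\to0$, we get $\|D\|_N\le C(e+\eta)$.

For $t=1,\dots,N$, let

$$F_t(\omega)=\sin(2\pi N\omega^1)\,1_{t-1\le N\omega^1<t}\prod_{j\ge2}(1-\omega^j),\qquad Z_t=\bar\nu(hF_t).$$

For $t\le N/2$, we have $\mathbb EZ_t^2\asymp(MN)^{-1}$ and $\mathbb EZ_t^4\le C(MN)^{-2}$. Hölder's inequality gives $\mathbb E\sum_t|Z_t|\ge c\sqrt{N/M}$. Changing one node changes this sum by at most $2/M$, so its variance is $O(1/M)$ by the Efron–Stein inequality. Thus $\sum_t|Z_t|\ge c\sqrt{N/M}$ with probability tending to one.

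Now take $F=\sum_t\operatorname{sign}(Z_t)F_t$. It satisfies $\|F\|_N\le C$ and $\|T^*F\|\le1/N$, so $|\langle D,F\rangle|\le\|\partial D\|\|T^*F\|\le Ce$. Then (14) gives

$$c\sqrt{N/M}\le C(bN+1/N+\eta^2).$$

Both $1/N$ and $\eta^2$ are $o(\sqrt{N/M})$, because $M=o(N^3)$ and $M/N$ is at least a power of $n$. Therefore

$$\mathcal R\ge b^2\ge\frac c{NM}\ge cN_*^{-4r+\epsilon-\epsilon_1}.$$

The events used do not depend on $\lambda$, which completes the proof. ∎
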